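# The Cost of Convex Merit Functions with Error Bounds for Affine Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a strongly monotone affine variational inequality problem, a Moreau-Yosida regularized gap function of Yamashita and Fukushima is convex, differentiable and comparable with the squared distance to the solution. Its definition requires no knowledge of the modulus of monotonicity. We show that no inexpensive merit function can replace it. We consider problems in $R^n$, $n\ge 6$, with arbitrary symmetric positive definite matrices, and merit functions computed deterministically from adaptively chosen values of the mapping. If the constraint set has interior points and is not the whole space, then convexity and two-sided global quadratic bounds, with constants depending only on the matrix, require at least $n-4$ values of the mapping for one function value in the worst case. Note that $n+1$ values determine the mapping. If the set is also polyhedral, the same lower bound follows from convexity, differentiability and a local quadratic error bound with arbitrary problem-dependent constants. On the nonnegative orthant, any two of these three properties can be had from one value. There, the best growth exponent that can be guaranteed by a convex merit function with a locally Lipschitz gradient and at most $n-5$ values is exactly four.

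**Key words.** Variational inequality problem, linear complementarity problem, convex merit function, error bounds, oracle complexity.

**AMS subject classifications.** 65K15, 68Q17, 90C33, 90C60

**Abbreviated title.** Cost of convex merit functions for affine VI

## 1. Introduction

A linear equation $Mx+q=0$ with a nonsingular matrix has an ideal merit function in $\|Mx+q\|^2$. It is convex and differentiable, it is comparable with the squared distance to the solution, and it is computed from one value of the mapping. Yamashita and Fukushima [13] obtained the first three properties for strongly monotone affine variational inequality problems, and observed that their functions may be hard to evaluate. The inexpensive merit functions of [5, 6, 9, 10, 14] either lack one of the properties or need a bound on the modulus of monotonicity. The aim of this paper is to prove that such a loss is unavoidable.

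Let $S\subset R^n$ be a nonempty closed convex set. The variational inequality problem (VIP) asks for a point $x^*\in S$ with
$$\langle F(x^*),y-x^*\rangle\ge0\quad\text{for all }y\in S.$$
We work with the class $\mathcal F$ of mappings $F(x)=Mx+q$, where $M$ is symmetric positive definite and $q\in R^n$. Lower bounds for this class hold for every larger class. We write $\mu(M)$ for the least eigenvalue of $M$, and $x^*$ for the unique solution. Throughout, $n\ge6$.

We begin by recalling the relevant merit functions. For $\alpha\ge0$, let
$$f(x;\alpha)=\sup_{y\in S}\{\langle F(x),x-y\rangle-\alpha\|x-y\|^2\}.$$
For $\alpha>0$ this is the regularized gap function [2]. Fix $\lambda>0$. By Theorems 3.1 and 4.1 of [13], the function
$$\phi_f(x)=\inf_{z\in S}\{f(z;0)+\lambda\|x-z\|^2\}$$
is convex and differentiable for every $F\in\mathcal F$, and
$$\tfrac14\min\{\mu(M),\lambda\}\|x-x^*\|^2\le\phi_f(x)\le\lambda\|x-x^*\|^2\quad\text{for all }x\in R^n.\tag{1}$$

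The D-gap function $f(\cdot;\alpha)-f(\cdot;\beta)$ of [10, 14], which extends the implicit Lagrangian [6], uses only $F(x)$. It is differentiable and satisfies bounds of the form (1). Peng [9] showed that the implicit Lagrangian of a strongly monotone affine problem is convex when its parameter is large enough, but the threshold depends on $M$. For $S=R^n_+$, the residual of Mangasarian and Shiau [5] leads to a convex differentiable function with no parameter, for which the error bound has exponent four instead of two.

The closest negative results known to us say that a complementarity function of two real variables cannot be both convex and differentiable [3, 7]. They do not restrict the convexity of a merit function in $x$, as Peng's theorem shows. To cover merit functions of arbitrary form, we use the following definition.

A *scheme* for $S$ assigns to each $F\in\mathcal F$, or to each $F$ in a specified subclass, a function $\phi(\cdot;F):R^n\to[0,\infty)$ that vanishes exactly at $x^*$. The scheme is *convex*, or *differentiable*, if all these functions are. It has *cost at most $k$* if there are everywhere defined Borel maps $X_1,\dots,X_k,\Theta$ such that
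$$\phi(x;F)=\Theta\big(x,F(x^1),\dots,F(x^k)\big),\qquad x^j=X_j\big(x,F(x^1),\dots,F(x^{j-1})\big).\tag{2}$$
The points $x^j$ may lie outside $S$. All other computation is free, including projection onto $S$ and optimization over $S$. Once one value of $F$ is known, a Jacobian-vector product costs one further value. The function $\phi_f$ is lower semicontinuous in $(x,M,q)$, and $n+1$ values determine $F$, so its cost is at most $n+1$.

We shall prove three results for sets $S\ne R^n$ with nonempty interior.

- Every convex scheme on $\mathcal F$ with two-sided bounds of the form (1) has cost at least $n-4$, however the constants depend on $M$ (Theorem 5.1).
- Suppose that $\mu I\preceq M\preceq I$ is known, with $\mu$ small, and that a convex scheme has cost at most $n-5$. For fixed $n$, the ratio of its two constants must then be of order at least $1/\mu$, even on matrices whose condition number is bounded in terms of $n$. The D-gap function attains this order (Theorem 5.2).
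- Suppose that the boundary of $S$ has a flat piece. Then no convex differentiable scheme on $\mathcal F$ of cost at most $n-5$ has a local quadratic error bound for every problem. With locally Lipschitz gradients, it cannot guarantee any growth exponent below four. Here all constants and neighborhoods may depend on both $M$ and $q$ (Theorem 6.1).

The reason is geometric. For certain nearly singular matrices, the natural residual rises and then falls almost to zero along a ray from the solution. A convex merit function cannot fall along such a ray. An inexpensive scheme cannot recognize these matrices, so it must be flat at the corresponding points of ordinary problems too.

To hide a small eigenvalue we use Wishart matrices, following Braverman, Hazan, Simchowitz and Woodworth [1]; see also [12]. Those papers bound the cost of specified tasks in linear algebra. Here the function to be computed is not specified, and the eigenvector must also be almost orthogonal to a prescribed vector. The way we transfer small probabilities between distributions is a form of Le Cam's contiguity [4].

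## 2. Merit functions of cost one

In this section we record what one value of $F$ can achieve. The two propositions are essentially known [5, 9, 11, 14]. We include proofs because they show that our lower bounds are sharp.

**Proposition 2.1** *Let $0<\alpha\le1/2$ and $\beta\ge1$. Then $\phi_D=f(\cdot;\alpha)-f(\cdot;\beta)$ is a differentiable scheme of cost one, and*
$$\frac{\mu(M)^2}{2(2+\|M\|)^2}\|x-x^*\|^2\le\phi_D(x)\le\Big(8\beta+\frac{\|M\|^2}{2\alpha}\Big)\|x-x^*\|^2.$$
*It is convex whenever $\|M\|^2\le4\beta(\mu(M)-\alpha)$.*

**Proof.** Differentiability is shown in [2]. Let $r_a$ be the distance from $x$ to the projection of $x-F(x)/(2a)$ onto $S$. This projection is the maximizer in $f(x;a)$, so $\partial f/\partial a=-r_a^2$ and $\phi_D(x)=\int_\alpha^\beta r_a^2\,da$. The standard estimates for the natural residual [11, 14] read
$$\frac{\mu(M)}{2a+\|M\|}\|x-x^*\|\le r_a\le\Big(2+\frac{\|M\|}{2a}\Big)\|x-x^*\|.$$
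Integrate the square of the first over $[1/2,1]$ and the square of the second over $[\alpha,\beta]$. This gives the bounds.

Put $c=\mu(M)-\alpha$. The function $f(x;\alpha)-c\|x\|^2$ is a supremum of convex functions. Also,
$$c\|x\|^2-f(x;\beta)=\inf_{v:\,x+v\in S}\{c\|x\|^2+\langle Mx+q,v\rangle+\beta\|v\|^2\}.$$
If $\|M\|^2\le4\beta c$, the expression in braces is jointly convex, so the infimum is convex in $x$. Adding the two functions proves the last assertion. □

**Proposition 2.2** *Let $S=R^n_+$, let the subscripts $\pm$ denote positive and negative parts, and put*
$$\phi_Q(x)=\langle x,F(x)\rangle_+^2+\|x_-\|^2+\|F(x)_-\|^2.$$
*Then $\phi_Q$ and $\sqrt{\phi_Q}$ are convex schemes of cost one, and $\nabla\phi_Q$ is locally Lipschitz. For each $F\in\mathcal F$ there is $c>0$ with $\phi_Q(x)\ge c\|x-x^*\|^4$ for all $x$.*

**Proof.** The function $\sqrt{\phi_Q}$ is the Euclidean norm of a vector of nonnegative convex functions, and $\phi_Q$ is a sum of squared positive parts of polynomials. This gives convexity and smoothness. Since $\langle x^*,F(x^*)\rangle=0$,
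$$\begin{aligned}\mu(M)\|x-x^*\|^2&\le\langle x,F(x)\rangle-\langle x^*,F(x)\rangle-\langle x,F(x^*)\rangle\\&\le\big(1+\|x^*\|^2+\|F(x^*)\|^2\big)^{1/2}\sqrt{\phi_Q(x)}.\qquad\square\end{aligned}$$

Thus, on the orthant, each pair among convexity, differentiability and a quadratic error bound is realized by one of $\phi_D$, $\phi_Q$ and $\sqrt{\phi_Q}$.

## 3. Products with a random matrix

In this section we prove the probabilistic lemmas. Put $m=n-1$ and $C=GG^T$, where $G$ is an $m\times m$ matrix with independent standard normal entries. We write $\mathbf P$ and $\mathbf E$ for probability and expectation.

A set $E$ of positive definite matrices is *observable* if a Borel procedure decides whether $C\in E$ from at most $m-4$ adaptively chosen products $Cu$. Fix a unit vector $b\in R^m$. For a vector $e$ outside the line $Rb$, put
$$\gamma=\langle b,C^{-1}b\rangle,\qquad\theta=\langle b,C^{-1}e\rangle.$$
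Constants in this section may depend on $m$, and are uniform for $e$ in a compact set disjoint from $Rb$. They never depend on the procedure.

Fix a procedure. By orthogonalizing its queries and adding queries if necessary, we may assume that it uses exactly $m-4$ orthonormal vectors. We number them $u_m,\dots,u_5$ in the order of use. The vectors $u_4,\dots,u_1$ will be chosen below. Starting from $V_m=R^m$ and $C_m=C$, define
$$V_{j-1}=V_j\cap u_j^\perp,\qquad\chi_j=\langle u_j,C_ju_j\rangle^{1/2},$$
$$\ell_j=C_ju_j/\chi_j=\chi_ju_j+g_j,\qquad C_{j-1}=C_j-\ell_j\ell_j^T.$$
Knowing $\ell_m,\dots,\ell_j$ is equivalent to knowing $Cu_m,\dots,Cu_j$.

We use the Bartlett decomposition [8, Section 3.2], whose adaptive use is taken from [1]. Conditionally on $\ell_m,\dots,\ell_{j+1}$, the following three objects are independent:

- $\chi_j$, which has the chi distribution with $j$ degrees of freedom;
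- $g_j$, which is standard normal in $V_{j-1}$;
- $C_{j-1}$, which is a standard Wishart matrix on $V_{j-1}$ with $j-1$ degrees of freedom.

This follows by induction from the nonadaptive statement, because the Wishart law is rotation invariant and $u_j$ is determined by the earlier data.

For $v\in R^m$, define $v_m=v$ and $v_{j-1}=v_j-\langle u_j,v_j\rangle\ell_j/\chi_j\in V_{j-1}$. Then $v=\sum_j\langle u_j,v_j\rangle\ell_j/\chi_j$. Since $C=\sum_j\ell_j\ell_j^T$, we obtain
$$\langle v,C^{-1}v'\rangle=\sum_{j=1}^m\frac{\langle u_j,v_j\rangle\langle u_j,v'_j\rangle}{\chi_j^2}.\tag{3}$$

Choose $u_4,u_3$ orthogonal to $b_4$ and $e_4$, so that $b_2=b_4$ and $e_2=e_4$. Let $T=(\ell_m,\dots,\ell_3)$. The decision of the procedure is a function of $T$, and so are
$$D=\|b_4\|,\qquad W=\|b_4\wedge e_4\|,\qquad\kappa=\langle b_4,e_4\rangle,\qquad\Delta=\chi_m\cdots\chi_3.$$
Here $W$ is the area of the parallelogram spanned by $b_4$ and $e_4$.

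**Lemma 3.1** *The expectations of $D^{-11/3}$, $W^{-11/4}$ and $(D\Delta)^{-5/2}$ are bounded by a constant.*

**Proof.** Let $g$ be standard normal in $R^d$ and let $0<a<d$. Splitting the integral at $\|z-g\|=(1+\|z\|)/2$ gives $\mathbf E\|z-g\|^{-a}\le c(1+\|z\|)^{-a}$. Hence, if $v$ is a unit vector, $\alpha^2+\beta^2=1$ and $\chi>0$, then
$$\mathbf E\|\alpha v-\beta g/\chi\|^{-a}\le c\,(|\alpha|+|\beta|/\chi)^{-a}\le c\,(1+\chi)^a.\tag{4}$$

Let $j\ge5$. Write $b_j=\|b_j\|(\alpha v+\beta u_j)$ with a unit vector $v\in V_{j-1}$. Then $b_{j-1}=\|b_j\|(\alpha v-\beta g_j/\chi_j)$. Apply (4) with $d=j-1\ge4$. Given the earlier data, it bounds the conditional expectations of
$$\big(\|b_{j-1}\|/\|b_j\|\big)^{-11/3}\quad\text{and}\quad\big(\chi_j\|b_{j-1}\|/\|b_j\|\big)^{-5/2}.$$
Iterating, and using that $\chi_4^{-5/2}$ and $\chi_3^{-5/2}$ are integrable, we obtain the first and third assertions.

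The plane spanned by $b_j,e_j$ has an orthonormal basis $v'$, $\alpha v+\beta u_j$, where $v,v'\in V_{j-1}$ are orthonormal. Step $j$ acts linearly, fixes $v'$, and sends the second vector to $\alpha v-\beta g_j/\chi_j$. It therefore multiplies areas in this plane by $\|\alpha v-\beta g'/\chi_j\|$, where $g'$ is the component of $g_j$ orthogonal to $v'$. Apply (4) with $d=j-2\ge3$ and iterate. □

In particular, $D,W>0$ almost surely. Take $u_1=b_4/D$, and let $u_2\in V_2$ be the unit vector orthogonal to $u_1$ with $\langle u_2,e_4\rangle=W/D$. Write $g_2=\xi u_1$. Then $T,\chi_2,\chi_1,\xi$ are independent, $\xi$ is standard normal, and (3) becomes
$$\gamma=\gamma_0+\frac{D^2}{\chi_1^2},\qquad\theta=\theta_0+\frac{\kappa-W\xi/\chi_2}{\chi_1^2},\tag{5}$$
where $\gamma_0\ge0$ and $\theta_0$ are functions of $T$.

Call $T$ *$K$-regular* if $D$, $W$ and all $\chi_j$ with $j\ge3$ lie in $[1/K,K]$, and if $\gamma_0$, $|\theta_0|$, $|\kappa|$ and all $\|g_j\|$ with $j\ge3$ are at most $K$. The laws of $\chi_j$ and $\|g_j\|$ do not depend on the procedure, and $\|v_{j-1}\|\le(1+\|g_j\|/\chi_j)\|v_j\|$. Together with Lemma 3.1, this shows that for each $a>0$ there is a constant $K$ with
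$$\mathbf P\{T\text{ is }K\text{-regular}\}\ge1-a/2.\tag{6}$$

For $0<\rho\le1$ and $N\ge1$, consider the set of nearly singular matrices
$$\Omega(\rho,N)=\{C:\ \|C\|\le N,\ \gamma\le N,\ \rho^2/N\le\mu(C)\le N\rho^2\}.$$
The next lemma says that an observable set can neither isolate these matrices nor avoid them.

**Lemma 3.2** *(a) For each $N$ there is $c$ such that, for every observable $E$ and every $\rho$,*
$$\mathbf P(E\cap\Omega(\rho,N))\le c\rho^2\,\mathbf P(E)^{1/5}.$$

*(b) For each $a>0$ and $L\ge1$ there are $N$ and $c,\rho_0>0$ with the following property. If $E$ is observable, $\mathbf P(E)\ge a$ and $\rho\le\rho_0$, then for either choice of sign,*
$$\mathbf P\big(E\cap\Omega(\rho,N)\cap\{\pm\rho\theta\ge L\}\big)\ge c\rho^2.$$

**Proof.** (a) On $\Omega(\rho,N)$, formula (5) gives
$$D^2\Delta^2\chi_2^2\le\gamma\det C\le N^{m+1}\rho^2.$$
Since $\mathbf P\{\chi_2^2\le u\}\le u/2$, the conditional probability of $\Omega(\rho,N)$ given $T$ is at most $N^{m+1}\rho^2(D\Delta)^{-2}$. Integrate over $E$, and use Hölder's inequality and Lemma 3.1. The statement does not involve $e$, so any fixed $e$ may be used in this argument.

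(b) Take $K$ from (6). With probability at least $a/2$, we have $C\in E$ and $T$ is $K$-regular. Put $\xi_0=8K(L+1)$. The event
$$\chi_1\in[1,2],\qquad\chi_2\in[\rho,2\rho],\qquad\mp\xi\in[\xi_0,\xi_0+1]$$
is independent of $T$ and has probability at least $c\rho^2$.

Suppose that both events occur and that $2K\rho\le1$. By (5), $\pm\rho\theta\ge L$ and $\gamma\le K+K^2$. The norm of $C=\sum\ell_j\ell_j^T$ is bounded by a constant. Finally,
$$\frac{\Delta^2\chi_2^2\chi_1^2}{\|C\|^{m-1}}\le\mu(C)\le\frac{\gamma\|e\|^2}{\theta^2},$$
where the second inequality follows from $\theta^2\le\gamma\langle e,C^{-1}e\rangle$. Hence $C\in\Omega(\rho,N)$ for a suitable constant $N$. □

The last lemma is needed only in Section 6. It deals with a procedure that is told $(\gamma,\theta)$ in advance.

**Lemma 3.3** *Fix $e\notin Rb$. There are finite measures $\nu_z$, $z\in R^2$, on the positive definite matrices with the following properties.*

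*(a) If $\{(z,C):C\in E_z\}$ is a Borel set, then $\mathbf P\{C\in E_{(\gamma,\theta)}\}=\int\nu_z(E_z)\,dz$.*

*(b) There is $c$ such that $\nu_z(E)\le c\,\mathbf P(E)^{1/11}$ for every $z$ and every observable $E$.*

*(c) For each $a>0$ there is $K$ such that, for each $L>0$, the numbers $\nu_z(E)$ are bounded away from zero over all $z\in[K+1,K+2]\times[-L,L]$ and all observable $E$ with $\mathbf P(E)\ge a$.*

**Proof.** Fix a procedure. For $z_1>\gamma_0$, solving (5) with $(\gamma,\theta)=z$ for $\chi_1$ and $\xi$ gives
$$\bar\chi=\frac{D}{\sqrt{z_1-\gamma_0}},\qquad\bar\xi=\frac{\chi_2}{W}\big(\kappa-\bar\chi^2(z_2-\theta_0)\big).$$
Let $C^z$ be the matrix obtained from $\sum\ell_j\ell_j^T$ by replacing $(\chi_1,\xi)$ with $(\bar\chi,\bar\xi)$. By a change of variables, the conditional density of $(\gamma,\theta)$ given $(T,\chi_2)$ is
$$J^z=\frac{\chi_2\,\bar\chi^5}{2\pi D^2W}\exp\Big(-\frac{\bar\chi^2+\bar\xi^2}{2}\Big).$$
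For $z_1\le\gamma_0$, put $J^z=0$ and $C^z=C$. Then $J^z$ is continuous in $z$, and $J^z\le c\chi_2D^{-2}W^{-1}$. This majorant has a bounded moment of order $11/10$, because $\chi_2$ is independent of $T$ and
$$\mathbf E\,(D^2W)^{-11/10}\le\big(\mathbf ED^{-11/3}\big)^{3/5}\big(\mathbf EW^{-11/4}\big)^{2/5}.$$

Define $\nu_z$ by $\int\psi\,d\nu_z=\mathbf E[\psi(C^z)J^z]$. The same change of variables proves (a).

Let $\psi$ be bounded and continuous. The function $z\mapsto\int\psi\,d\nu_z$ is continuous by dominated convergence. It is a density of the signed measure $A\mapsto\mathbf E[\psi(C)1_A(\gamma,\theta)]$, which does not involve the procedure. A continuous density is unique. Hence, for every $z$, the measure $\nu_z$ is the same for all procedures.

Given an observable $E$, we may therefore compute $\nu_z$ with a procedure that decides $E$. The matrices $C^z$ and $C$ give the same answers to that procedure, so
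$$\nu_z(E)=\mathbf E[1_E(C)J^z].$$
Hölder's inequality now gives (b). For (c), take $K$ from (6). If $T$ is $K$-regular, $\chi_2\in[1,2]$ and $z$ lies in the stated rectangle, then $\bar\chi$, $1/\bar\chi$ and $\bar\xi$ are bounded. Thus $J^z$ is bounded away from zero on a subset of $E$ whose probability is bounded away from zero. □

## 4. Convexity along rays

In this section we show that a convex scheme which is small at points with a small residual must also be small at points with a much larger residual.

We split $R^n=R\times R^m$ and let $H=[0,\infty)\times R^m$. The solution of VIP over $H$ is denoted by $x^H$. Put
$$M(C)=\begin{bmatrix}1&b^T\\b&bb^T+C\end{bmatrix}=\begin{bmatrix}1&0\\b&I\end{bmatrix}\begin{bmatrix}1&0\\0&C\end{bmatrix}\begin{bmatrix}1&b^T\\0&I\end{bmatrix}.$$
For $C\in\Omega(\rho,N)$ we have $\|M(C)\|\le4N$ and $\mu(M(C))\ge\rho^2/(4N)$. Direct calculation gives
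$$M(C)^{-1}(t,\varepsilon e)=\big((1+\gamma)t-\varepsilon\theta,\ C^{-1}(\varepsilon e-tb)\big).\tag{7}$$
To a triple $(C,x,w)$ we associate the mapping $F=w+M(C)(\,\cdot-x)$. The measure $|A|$ of a set of triples is taken with respect to the product of $\mathbf P$ and Lebesgue measure.

Fix positive sequences with
$$\rho_i\to0,\qquad\delta_i/\rho_i\to0,\qquad\varepsilon_i=\rho_i\delta_i,\tag{8}$$
and thresholds $\eta_i>0$. Let $\phi_i$ be functions of the form (2) with $k\le n-5$. We assume the following.

**(H)** For each $N$ and all large $i$, whenever $F$ has matrix $M(C)$ with $C\in\Omega(\rho_i,N)$ and satisfies $\|x^H\|\le2$ and $\|F(x^H)\|\le1$, the function $\phi_i(\cdot;F)$ is convex and has a minimizer $x^\circ$, Borel in $F$, with $\|x^\circ-x^H\|\le\varepsilon_i^2$.

We often omit the index $i$. A triple is *bad* if $\phi_i(x;F)>\eta_i$. Let $Y$ be the open unit ball of $R^m$. For $\omega=(y,s,t,e)\in Y\times R\times R\times R^m$, define three pairs $(x,w)$:
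$$\begin{aligned}\pi^0(\omega)&=\big((\varepsilon s,y),(\varepsilon t,\varepsilon e)\big),&U^0&=Y\times R\times R\times R^m,\\\pi^1(\omega)&=\big((\delta s,y),(\varepsilon t,\varepsilon e)\big),&U^1&=\{\omega\in U^0:s>0\},\\\pi^2(\omega)&=\big((\delta s,y),(\delta t,\varepsilon e)\big),&U^2&=\{\omega\in U^0:s>0,\ t>0\}.\end{aligned}$$
The natural residual for $H$ is $O(\varepsilon)$ in the first two cases and of order $\delta$ in the third. The map $\pi^k$ multiplies volumes by $v_k=\varepsilon^{m+2}\rho^{-k}$.

Let $E_i^k(\omega)$ be the set of matrices $C$ for which $(C,\pi^k(\omega))$ is bad. Once $(x,w)$ is fixed, a value of $F$ requires one product with $C$. Since $n-5=m-4$, each $E_i^k(\omega)$ is observable. Consider the statements
$$(\mathrm P_k)\qquad\int_Q\mathbf P\big(E_i^k(\omega)\big)\,d\omega\to0\quad\text{for every compact }Q\subset U^k.$$

**Proposition 4.1** *Under (8) and (H), $(\mathrm P_0)$ implies $(\mathrm P_1)$, and $(\mathrm P_1)$ implies $(\mathrm P_2)$.*

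**Proof.** Let $k\in\{1,2\}$, and suppose that $(\mathrm P_{k-1})$ holds but $(\mathrm P_k)$ fails. Along a subsequence, there are $a>0$ and a compact set $Q\subset U^k$ such that $\mathbf P(E_i^k(\omega))\ge a$ on a subset of $Q$ of measure at least $a$. Since $Rb$ is a null set, we may assume that $e\notin Rb$ on $Q$. Choose $L$ with $L\ge s+1$ on $Q$, and write $\vartheta=\rho\theta$.

Take $N$ from Lemma 3.2(b). Let $A_i$ be the set of bad triples with $C\in\Omega(\rho,N)$ and $(x,w)\in\pi^k(Q)$ that satisfy $\vartheta\ge L$ if $k=1$, and $\vartheta\le-L$ if $k=2$. The lemma gives
$$|A_i|\ge c\rho^2v_k.\tag{9}$$
All estimates below are uniform on $A_i$. There we have
$$\|C^{-1}\|\le N/\rho^2,\qquad\|C^{-1}b\|\le(\gamma\|C^{-1}\|)^{1/2}\le N/\rho,\qquad|\vartheta|\le N\|e\|.\tag{10}$$
We locate $x^H$ and follow the ray $x(\tau)=x^H+\tau(x-x^H)$ for bounded $\tau\ge1$.

*Case $k=1$.* By (7) and (10),
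$$M(C)^{-1}w=\big(-\delta\vartheta+O(\varepsilon),\ O(\delta/\rho)\big).$$
For large $i$, the zero $x-M(C)^{-1}w$ of $F$ has a positive first coordinate, so it equals $x^H$. Consequently,
$$x(\tau)=\big(\delta(s-(\tau-1)\vartheta)+O(\varepsilon),\ y+o(1)\big),\qquad F(x(\tau))=\tau w.$$
Put $\tau_0=1+s/\vartheta$. For $\tau\in[\tau_0,\tau_0+\rho]$, the first coordinate of $x(\tau)$ is $O(\varepsilon)$.

*Case $k=2$.* The number $\sigma=-(s+\vartheta)/(1+\gamma)$ is bounded and is at least $1/(1+N)$. By (7) and (10),
$$M(C)^{-1}(-\delta\sigma,\varepsilon e)=\big(\delta s,\ O(\delta/\rho)\big).$$
Subtracting this vector from $x$ gives a boundary point of $H$ at which $F$ equals $(\delta(t+\sigma),0)$. This point is $x^H$. Consequently,
$$x(\tau)=\big(\tau\delta s,\ y+o(1)\big),\qquad F(x(\tau))=\big(\delta(t-(\tau-1)\sigma),\ \tau\varepsilon e\big).$$
Put $\tau_0=1+t/\sigma$. For $\tau\in[\tau_0,\tau_0+\rho]$, the first coordinate of $F(x(\tau))$ is $O(\varepsilon)$.

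In both cases (H) applies for large $i$, and $\tau_0+\rho$ is bounded by a constant $\tau_1$. Define
$$R_\tau(C,x,w)=(C,x',F(x')),\qquad x'=x^\circ+\tau(x-x^\circ).$$
The pair $(x',F(x'))$ differs from $(x(\tau),F(x(\tau)))$ by $O(\varepsilon^2)$. Hence there is a fixed compact set $Q'\subset U^{k-1}$ such that this pair belongs to $\pi^{k-1}(Q')$ for all $\tau\in[\tau_0,\tau_0+\rho]$.

The new triple defines the same mapping $F$. It is bad, because a convex function is nondecreasing along a ray from a minimizer. It therefore belongs to the set $A_i'$ of all bad triples in $\Omega(\rho,N)\times\pi^{k-1}(Q')$.

For fixed $C$, the substitution $(x,w)\mapsto(x,q)$ with $q=w-M(C)x$ preserves volume. In these coordinates, $R_\tau$ fixes $q$ and dilates $x$ by $\tau$ about a point that depends only on $(C,q)$. So $R_\tau$ is injective and multiplies measure by $\tau^n\ge1$. By Fubini's theorem,
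$$\rho|A_i|\le\int_1^{\tau_1}|A_i\cap R_\tau^{-1}(A_i')|\,d\tau\le\tau_1|A_i'|.$$
On the other hand, Lemma 3.2(a), Hölder's inequality and $(\mathrm P_{k-1})$ give
$$|A_i'|\le c\rho^2v_{k-1}\int_{Q'}\mathbf P\big(E_i^{k-1}(\omega)\big)^{1/5}d\omega=o(\rho^2v_{k-1}).$$
Since $\rho v_k=v_{k-1}$, this contradicts (9). □

## 5. Global error bounds

In this section we treat general constraint sets by magnifying them at a boundary point.

Say that $S$ is in *normal position* if $S\subset H$ and $S$ contains a ball tangent to the boundary of $H$ at the origin. Every closed convex set $S\ne R^n$ with an interior point can be put in normal position by a rigid motion: move a boundary point nearest to that interior point to the origin, and rotate. Rigid motions preserve $\mathcal F$, the eigenvalues of $M$, and the cost of a scheme.

**Lemma 5.1** *Let $\rho_i\to0$ be positive, and let $\phi_i$ be convex schemes of cost at most $n-5$ for sets $S_i$ in normal position. Suppose that, for each $N$ and all large $i$, the class of $\phi_i$ contains every $F\in\mathcal F$ with $\|M\|\le N$ and $\mu(M)\ge\rho_i^2/N$. Then it is impossible that, for every $M$, there are numbers $c_i\to\infty$ and $\Lambda_i=o(\rho_i^{-2})$ such that, for all large $i$,*
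$$c_i\|x-x^*\|^2\le\phi_i(x;F)\le\Lambda_i\|x-x^*\|^2\quad\text{for all }x,q\in R^n.$$

**Proof.** Suppose otherwise. Put $\delta_i=\rho_i^2$, $\varepsilon_i=\rho_i^3$ and $\eta_i=\delta_i^2$. For $\lambda>0$, the function
$$\lambda^2\phi_i\big(x/\lambda;\ \lambda^{-1}F(\lambda\,\cdot)\big)$$
is a scheme for $\lambda S_i$ with the same cost and the same bounds.

Let $x^\lambda$ be the solution over $\lambda S_i$, and let $u$ be the projection of $x^H$ onto that set. The two variational inequalities give
$$\begin{aligned}\mu(M)\|x^\lambda-x^H\|^2&\le\langle F(x^\lambda),u-x^H\rangle\\&\le\big(\|F(x^H)\|+\|M\|\,\|x^\lambda-x^H\|\big)\|u-x^H\|.\end{aligned}$$
By normal position, the distance to $\lambda S_i$ tends to zero uniformly on bounded subsets of $H$ as $\lambda\to\infty$. After dilating each $S_i$ sufficiently, we may therefore assume that $\|x^*-x^H\|\le\varepsilon_i^2$ whenever
$$\|M\|\le i,\qquad\mu(M)\ge\rho_i^2/i,\qquad\|x^H\|\le2,\qquad\|F(x^H)\|\le1.\tag{11}$$
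Then (H) holds with $x^\circ=x^*$.

Fix $C$ and $\omega\in U^k$, where $k\in\{1,2\}$, and let $(x,w)=\pi^k(\omega)$. Since $x\in H$, strong monotonicity gives $\|x-x^H\|\le\|w\|/\mu(M)$. In particular, (11) holds for large $i$.

If $k=1$, it follows that $\phi_i(x;F)=O(\Lambda_i\varepsilon^2)=o(\eta_i)$. By dominated convergence, $(\mathrm P_1)$ holds.

If $k=2$, either $x^H$ lies on the boundary of $H$ or $F(x^H)=0$. Thus $\|x-x^H\|\ge\delta\min\{s,t/\|M\|\}$, and $\phi_i(x;F)/\eta_i\to\infty$. Hence $(\mathrm P_2)$ fails, contrary to Proposition 4.1. □

The first theorem shows that the cost of $\phi_f$ is optimal up to an additive constant.

**Theorem 5.1** *Let $S\ne R^n$ be a closed convex set with nonempty interior, and let $\phi$ be a convex scheme for $S$ on $\mathcal F$. Suppose that for every $M$ there are $c(M),\Lambda(M)>0$ such that*
$$c(M)\|x-x^*\|^2\le\phi(x;F)\le\Lambda(M)\|x-x^*\|^2\quad\text{for all }x,q\in R^n.$$
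*Then $\phi$ has cost at least $n-4$. The least cost of such a scheme therefore lies between $n-4$ and $n+1$.*

**Proof.** Put $S$ in normal position. If the cost were at most $n-5$, then $\phi_i=i\phi$ and $\rho_i=1/i$ would contradict Lemma 5.1. The upper bound is given by $\phi_f$. □

For $S=R^n$, the scheme $\|F(x)\|^2$ satisfies the same requirements at cost one. Thus a single inequality constraint raises the cost from one to almost $n$.

Next we suppose that a lower bound $\mu$ on the modulus is available. The following theorem shows that a cautious choice of $\mu$ damages an inexpensive scheme even on problems whose true modulus is much larger.

**Theorem 5.2** *There is $c_n\in(0,1]$, depending only on $n$, with the following property. Let $S\ne R^n$ be a closed convex set with nonempty interior, and let $0<\mu\le c_n$. Let $\phi$ be a convex scheme of cost at most $n-5$ on the class $\{F\in\mathcal F:\mu I\preceq M\preceq I\}$. Suppose that $c,\Lambda>0$ satisfy*
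$$c\|x-x^*\|^2\le\phi(x;F)\le\Lambda\|x-x^*\|^2$$
*for all $x,q$ and all $M$ with $c_nI\preceq M\preceq I$. Then*
$$\Lambda/c\ge c_n/\mu.$$
*There is such a scheme of cost one with $\Lambda/c\le162/(c_n^2\mu)$.*

**Proof.** Suppose that the lower bound fails with $i^{-2}$ in place of $c_n$, for every $i$. We obtain sets $S_i$, which we put in normal position, numbers $\mu_i\le i^{-2}$, and schemes $\psi_i$ whose constants have ratio less than $1/(i^2\mu_i)$. Multiply $\psi_i$ by a constant so that its lower constant is $i^{1/4}$, and call its upper constant $\Lambda_i$. Put
$$\phi_i(x;F)=\psi_i(x;F/i),\qquad\rho_i^2=i^{3/2}\mu_i\to0.$$
The scheme $\phi_i$ is convex for $i^{-1/2}\rho_i^2I\preceq M\preceq iI$, and its two-sided bounds hold for $i^{-1}I\preceq M\preceq iI$. Moreover, $\rho_i^2\Lambda_i\le i^{-1/4}$. This contradicts Lemma 5.1.

For the last assertion, use Proposition 2.1 with $\alpha=\mu/2$ and $\beta=1/\mu$. It gives convexity on the whole class, with $c=c_n^2/18$ and $\Lambda=9/\mu$. □

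## 6. Differentiability and local error bounds

The constants in Section 5 were independent of $q$. In this section we remove all uniformity, and we replace the quadratic upper bound by differentiability.

We assume that $S$ has a *flat piece*, meaning that it coincides with a closed half-space near one of its boundary points. Every polyhedron $S\ne R^n$ with nonempty interior has one. After a rigid motion and a dilation, $S\subset H$ and the two sets agree on the ball of radius 3 about the origin. Then $x^*=x^H$ whenever $\|x^H\|\le2$. So (H) holds with $\phi_i=\phi$ for every convex scheme $\phi$ on $\mathcal F$.

We use the degenerate problems
$$F^*(x)=M(C)(x-x^*),\qquad x^*=(0,y^*),\quad y^*\in Y,\tag{12}$$
which do not depend on $i$. Consider the test points
$$x_i^0=x^*+M(C)^{-1}(\varepsilon_it,\varepsilon_ie),\qquad x_i^2=x^*+M(C)^{-1}(\delta_it,\varepsilon_ie).$$
For $k\in\{0,2\}$, let $(\mathrm Z_k)$ be the statement
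$$\mathbf P\{\phi(x_i^k;F^*)>\eta_i\}\to0\quad\text{locally in measure in }(y^*,t,e),$$
where $t$ ranges over $R$ if $k=0$ and over $(0,\infty)$ if $k=2$.

A scheme might exploit the knowledge that the problem is exactly degenerate. Lemma 3.3 allows us to rule this out.

**Lemma 6.1** *Let $S$ be as above, and let $\phi$ be a convex scheme on $\mathcal F$ of cost at most $n-5$. Under (8), $(\mathrm Z_0)$ implies $(\mathrm Z_2)$.*

**Proof.** By Proposition 4.1, it suffices to show that $(\mathrm Z_0)$ implies $(\mathrm P_0)$ and that $(\mathrm P_2)$ implies $(\mathrm Z_2)$.

By (7), $(x_i^k,F^*(x_i^k))=\pi^k(y,s^k,t,e)$, where
$$s^0=(1+\gamma)t-\theta,\qquad s^2=(1+\gamma)t-\rho\theta.$$
The difference $y-y^*$ does not depend on $y^*$, and it tends to zero for fixed $(C,t,e)$. Since Lebesgue measure is translation invariant and $Y$ is open, $(\mathrm Z_k)$ is equivalent to
$$p_i^k:=\mathbf P\{C\in E_i^k(y,s^k,t,e)\}\to0\quad\text{locally in measure in }(y,t,e).$$
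Convergence in measure can be tested on almost everywhere convergent subsequences. We may therefore fix $(y,t,e)$ with $e\notin Rb$, and abbreviate $E_i^k(y,s,t,e)$ to $E_i^k(s)$.

Suppose that $p_i^0\to0$. Let $a>0$ and let $I$ be a bounded interval. Take $K$ from Lemma 3.3(c). Choose $L$ so that $|(1+z_1)t-s|\le L$ for all $z_1\in[K+1,K+2]$ and $s\in I$. Parts (a) and (c) of that lemma give
$$p_i^0=\int\nu_z\big(E_i^0((1+z_1)t-z_2)\big)\,dz\ \ge\ c\cdot\operatorname{meas}\{s\in I:\mathbf P(E_i^0(s))\ge a\},$$
with $c>0$ independent of $i$. Thus $\int_I\mathbf P(E_i^0(s))\,ds\to0$. This proves the first implication.

Now let $t>0$, and suppose that $\mathbf P(E_i^2(s))\to0$ locally in measure on $s>0$. Let $B=[0,L]\times[-L,L]$. For large $i$ and $z\in B$, the number $(1+z_1)t-\rho z_2$ lies in $[t/2,(L+2)t]$. Parts (a) and (b) of Lemma 3.3 give
$$p_i^2\le\mathbf P\{(\gamma,\theta)\notin B\}+\frac{2cL}{t}\int_{t/2}^{(L+2)t}\mathbf P\big(E_i^2(s)\big)^{1/11}ds.$$
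Letting first $i$ and then $L$ tend to infinity yields $p_i^2\to0$. □

**Theorem 6.1** *Let the closed convex set $S$ have a flat piece, and let $\phi$ be a convex scheme for $S$ on $\mathcal F$ of cost at most $n-5$.*

*(a) If every $\phi(\cdot;F)$ is differentiable at its solution, then there is $F\in\mathcal F$ with*
$$\liminf_{x\to x^*}\frac{\phi(x;F)}{\|x-x^*\|^2}=0.$$

*(b) Suppose that every $\phi(\cdot;F)$ is $O(\|x-x^*\|^2)$ as $x\to x^*$, as is the case when its gradient is locally Lipschitz. Then there is $F\in\mathcal F$ with*
$$\liminf_{x\to x^*}\frac{\phi(x;F)}{\|x-x^*\|^4}<\infty.$$

**Proof.** Suppose that the conclusion fails for all the problems (12). Put $\delta_i=1/i$, and define
$$u_i=\sup\frac{\phi(x;F^*)}{\|x-x^*\|}\ \text{ in case (a)},\qquad u_i=\sup\frac{\|x-x^*\|^4}{\phi(x;F^*)}\ \text{ in case (b)}.$$
Both suprema are taken over $0<\|x-x^*\|<\sqrt{\delta_i}$. They are Borel functions of $(C,y^*)$, because finite convex functions are continuous.

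We have $u_i\to0$ pointwise. In case (a) this holds because the gradient vanishes at $x^*$, and in case (b) it holds by our supposition. Give $y^*$ the uniform distribution on $Y$. We can then choose numbers $L_i\to\infty$ so slowly that $L_i\delta_i\to0$ and $L_i^3u_i\to0$ in probability. Put
$$\rho_i=L_i\delta_i,\qquad\varepsilon_i=L_i\delta_i^2.$$
Then (8) holds. For fixed $(C,y^*,t,e)$ we have $\|x_i^0-x^*\|=O(\varepsilon_i)$. If $t>0$, then $\|x_i^2-x^*\|$ lies between two positive multiples of $\delta_i$.

(a) Take $\eta_i=\delta_i^2/L_i$. Then $\phi(x_i^0;F^*)/\eta_i=O(L_i^2u_i)$, which tends to zero in probability. So $(\mathrm Z_0)$ holds. By our supposition, $\phi(x_i^2;F^*)$ is eventually at least a positive multiple of $\delta_i^2$, and hence exceeds $\eta_i$. So $(\mathrm Z_2)$ fails.

(b) Take $\eta_i=L_i\varepsilon_i^2=L_i^3\delta_i^4$. Then $\phi(x_i^0;F^*)=O(\varepsilon_i^2)=o(\eta_i)$, so $(\mathrm Z_0)$ holds. Moreover, $\eta_i/\phi(x_i^2;F^*)=O(L_i^3u_i)$, which tends to zero in probability. So $(\mathrm Z_2)$ fails.

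In both cases we have contradicted Lemma 6.1. □

Combining this theorem with (1) and Section 2, we obtain the following statement for linear complementarity problems.

**Corollary 6.1** *Let $S=R^n_+$, and consider three properties of a scheme on $\mathcal F$: convexity, differentiability, and the existence for each $F$ of a constant $c>0$ with $\phi(x;F)\ge c\|x-x^*\|^2$ near $x^*$.*

*(a) Any two of these properties can be achieved at cost one. The least cost of all three lies between $n-4$ and $n+1$.*

*(b) Let $1\le k\le n-5$, and consider convex schemes of cost at most $k$ with locally Lipschitz gradients. The least exponent $p$ for which such a scheme has a local bound $\phi(x;F)\ge c\|x-x^*\|^p$ for every $F$, with $c=c(F)>0$, is $p=4$.*

## 7. Concluding remarks

The functions of [13] are defined through an auxiliary optimization problem. Our results show that, under the hypotheses of Theorem 5.1 or 6.1, any replacement with the same properties must in the worst case use almost enough values to reconstruct $F$. By Corollary 6.1(b), the transition is abrupt: $n-5$ values give no better exponent than one value does.

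Convexity entered the lower bounds only through continuity and through monotonicity along rays from the solution. They therefore also hold for continuous quasiconvex merit functions.

The results concern exact deterministic evaluation from values of $F$. They do not bound the arithmetic work when $M$ is given explicitly. We have not determined the exact cost between $n-4$ and $n+1$, nor the size of $c_n$ in Theorem 5.2. We also do not know whether Theorem 6.1 holds for sets without a flat piece, such as the Euclidean ball.
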